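# Universal Ising Models of Optimal Size: Couplings, Lattices and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the asymptotically least number of couplings with which a two-body Ising Hamiltonian represents an arbitrary function of $p$ binary covariates as its ground-state energy. The universal Ising representation of Lee et al. uses $O(p2^p)$ couplings, and classical quadratization uses $(1+o(1))2^p$. We prove that the optimum is $(3/5+o(1))2^p$, and that a fixed patch of the honeycomb lattice attains it. On the square lattice, the optimal patch has $(1/3+o(1))2^p$ spins. We also find the leading constant at every accuracy. At $b$ bits of accuracy, the optimal number of couplings is asymptotic to $3\cdot2^p/(5+5p/b)$ for a fixed graph, and to $3\cdot2^p/(5+6p/b)$ when the graph may depend on the target.

## 1 Introduction

We determine how sparse a universal Ising representation can be. Let $A\in\{-1,1\}^p$ be covariates and let $f(A)$ be a target, such as the conditional mean $\mathbb E[B|A]$ of a binary response. Lee, Lu, Kuo, Liu and Hu [1, Theorem 3.1] write every such target as $f(A)=H(A,\alpha(A))$. Here $\alpha$ selects the auxiliary spins, and $H$ is a two-body Hamiltonian on a graph with

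$$|V|\le 2^p(7p-5+9\lceil p/2\rceil),\qquad |E|\le 2^p(8p-7+18\lceil p/2\rceil).$$

In their proof the graph is independent of $f$, and $\alpha(A)$ minimizes $H(A,\cdot)$. Since the graph is the object to be interpreted, its size and geometry matter.

Two lines of work bear on these bounds.

1. **Quadratization.** Anthony, Boros, Crama and Gruber [2] show that $\Theta(2^{p/2})$ auxiliary variables are necessary and sufficient. Their method splits the covariates into two halves. With Rosenberg's penalties [3], it gives a dense graph with $(1+o(1))2^p$ couplings, about one per monomial. For Boolean targets, the same penalties can be applied to Lupanov's circuits [4].
2. **Universal Lattice Models.** De las Cuevas and Cubitt [5] prove that the square-lattice Ising model with fields is universal with polynomial overhead. They leave the search for optimal constructions as an open problem.

These results lead to two questions.

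**Question 1.** How many couplings does an arbitrary target need, exactly or at a given accuracy?

**Question 2.** Does a planar nearest-neighbour geometry increase this number?

**Contributions.** We answer both questions up to a factor $1+o(1)$.

- **Optimal Number of Couplings.** Theorem 2.1 gives matching upper and lower bounds at every accuracy, both for fixed graphs and for target-dependent graphs.
- **Optimal Lattices.** Theorem 3.1 shows that the honeycomb lattice has the fewest couplings among all fixed graphs. The honeycomb and square lattices both minimize $|V|+|E|$.
- **Binary Regression.** One planar graph of maximum degree three, with one selector, represents every conditional mean using $(1+o(1))2^p$ parameters.

The table lists the leading term of each bound on the number of couplings. The last two rows are optimal.

| Construction | Graph | Real targets | Boolean targets |
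|---|---|---|---|
| [1] | fixed | $17p\,2^p$ | $17p\,2^p$ |
| [2] with [3] | fixed, dense | $2^p$ | $2^p$ |
| [4] with [3] | target-dependent | n/a | $3\cdot2^p/p$ |
| Theorem 3.1 | fixed, honeycomb | $\frac35\,2^p$ | $\frac35\,2^p/p$ |
| Theorem 2.1 | target-dependent | $\frac35\,2^p$ | $\frac12\,2^p/p$ |

**Organization.** Section 2 treats general graphs and Section 3 treats lattices. Sections A and B contain the discussion and related work. Sections C to E contain the full proofs.

**Notations.** Write $[m]=\{1,\dots,m\}$ and $n=2^p$. Logarithms have base two, and $|t|$ is the number of ones in a bit vector $t$. For an error $\varepsilon\in[0,1)$, set

$$q=\lceil1/\varepsilon\rceil,\qquad b=\log q,\qquad R=\frac{2^p}{1+p/b}.$$

For $\varepsilon=0$ we take $q=b=\infty$ and $R=2^p$. Throughout, $p$ is sufficiently large. All asymptotic estimates are uniform in $\varepsilon$, which may depend on $p$.

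## 2 Construction of Optimal Universality

Section 2.1 fixes the notions of representation. Section 2.2 answers Question 1.

### 2.1 Preliminaries

Every graph $G=(V,E)$ below has $p$ marked vertices carrying the covariates. The other vertices are auxiliary.

**Definition 2.1 (Ground-State Representation).** A *Hamiltonian on $G$* is a function

$$H(X)=\sum_{uv\in E}J_{uv}X_uX_v+\sum_{v\in V}r_vX_v+K_0,\qquad X=(A,A_{\rm aux})\in\{-1,1\}^V.$$

Its *ground-state function* is $\underline H(A)=\min_{A_{\rm aux}}H(A,A_{\rm aux})$. The graph *$\varepsilon$-represents* $f$ if $\|\underline H-f\|_\infty\le\varepsilon$ for some $H$ on $G$. It is *$\varepsilon$-universal* if it $\varepsilon$-represents every $f:\{-1,1\}^p\to[-1,1]$.

Our lower bounds use Definition 2.1. Our constructions satisfy a stronger requirement, modelled on [5].

**Definition 2.2 (Simulation).** The graph $G$ *simulates* $f$ with selector $\alpha$ if, for every $\Delta>\max f$, some Hamiltonian on $G$ satisfies $H(A,\alpha(A))=f(A)$ for all $A$ and $H\ge\Delta$ on all other configurations.

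For finite $q$, let $\mathcal F_q$ consist of the functions $c_0+c_1g$ with $c_0,c_1\in\mathbb R$ and $g:\{-1,1\}^p\to\{0,\dots,q-1\}$. Let $\mathcal F_\infty$ consist of all real functions. Rounding to the points $-1+(2i+1)/q$ moves a value in $[-1,1]$ by at most $1/q\le\varepsilon$. It therefore suffices to simulate the functions in $\mathcal F_q$.

### 2.2 Binary Regression with the Fewest Couplings

Let $E_{\rm fix}(p,\varepsilon)$ be the least number of edges of an $\varepsilon$-universal graph. Let $E_{\rm free}(p,\varepsilon)$ be the least $e$ such that each $f:\{-1,1\}^p\to[-1,1]$ is $\varepsilon$-represented by some graph with at most $e$ edges.

**Theorem 2.1 (Optimal Number of Couplings).** Uniformly in $\varepsilon\in[0,1)$,

$$E_{\rm fix}(p,\varepsilon)=(1+o(1))\frac{3\cdot2^p}{5+5p/b},\qquad E_{\rm free}(p,\varepsilon)=(1+o(1))\frac{3\cdot2^p}{5+6p/b}.$$

Both upper bounds are attained by simulations of the functions in $\mathcal F_q$. Moreover, every $\varepsilon$-universal graph has $|V|+|E|\ge(1-o(1))R$.

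*Proof Sketch.* The proof has three steps.

**Step 1.** We build a graph in which almost every vertex has degree three and almost every parameter can be addressed separately. Three edges then come with two vertices, giving five parameters.

**Step 2.** Each parameter stores one real value. Its rank among the other parameters stores about $p$ further bits. If the graph may depend on the target, the wiring stores another $p$ bits per three edges.

**Step 3.** A counting argument shows that no graph stores more. Section D gives the details. ∎

The case $b=1$ covers responses that are determined by the covariates.

**Corollary 2.1.1 (Boolean Targets).** To represent every $f:\{-1,1\}^p\to\{-1,1\}$ exactly, the least number of couplings is $(3/5+o(1))2^p/p$ on a fixed graph and $(1/2+o(1))2^p/p$ on target-dependent graphs.

*Proof.* Take $\varepsilon=1/2$. The upper bounds hold because these targets lie in $\mathcal F_2$. The lower bounds hold because every $[-1,1]$-valued function is within $1/2$ of a $\{\pm1/2\}$-valued one. ∎

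## 3 Optimal Ising Representation on Lattices

Section 3.1 describes the two lattices. Section 3.2 answers Question 2.

### 3.1 Square and Honeycomb Lattices

**Definition 3.1 (Lattice Patches).** The *grid lines* $x\in\mathbb Z$ and $y\in\mathbb Z$ cut the plane into unit squares, called *sites*. For the square lattice, the *cells* are the sites. For the honeycomb lattice, we add the grid lines $x+y\in\mathbb Z$, and the cells are the resulting triangles. Each cell carries a spin, and cells sharing a side are adjacent. The *patch of side $L$* consists of the cells in $[0,L]^2$.

A square patch has $L^2$ vertices and $2L^2-2L$ edges. A honeycomb patch has $2L^2$ vertices and $3L^2-2L$ edges. Thus $|V|+|E|=\lambda L^2-2L$, with $\lambda=3$ and $\lambda=5$ respectively.

### 3.2 Nearest-Neighbour Representation of Binary Conditional Means

**Theorem 3.1 (Optimal Universal Ising Representation).** For every $\varepsilon\in[0,1)$, each lattice has a patch, with covariates in fixed boundary sites, that simulates every $f\in\mathcal F_q$. The sizes are

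$$\begin{aligned}
\text{honeycomb:}&\quad |V|=(2/5+o(1))R,&&|E|=(3/5+o(1))R,\\
\text{square:}&\quad |V|=(1/3+o(1))R,&&|E|=(2/3+o(1))R.
\end{aligned}$$

For $\varepsilon=0$, the selector is independent of $f$. Among all $\varepsilon$-universal graphs, both patches minimize $|V|+|E|$ and the honeycomb patch minimizes $|E|$, up to a factor $1+o(1)$.

Embedding the graph of Theorem 2.1 would spend spins on wires and crossings. We therefore store the data in the lattice itself.

*Proof Sketch.* Optimality follows from Theorem 2.1. The construction has three steps.

**Step 1.** Boundary conditions force a ferromagnetic block in a weak field into any prescribed wedge-shaped ground state.

**Step 2.** The energies of these wedges determine every field and coupling of a perturbation of the block. Hence the block stores one real number per parameter.

**Step 3.** We control many blocks by circuits that occupy a vanishing fraction of the area. Section E gives the details. ∎

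**Corollary 3.1.1 (Honeycomb Model for Binary Regression).** There are a honeycomb patch and a selector $\alpha$ with the following property. Let $A^\dagger(A)$ list the constant $1$, the spins and the edge products of $(A,\alpha(A))$. Then $A^\dagger$ has length $(1+o(1))2^p$, and every conditional mean equals $\theta^\top A^\dagger(A)$ for some $\theta$.

*Proof.* Apply Theorem 3.1 with $\varepsilon=0$. ∎

In particular, the sufficiency and consistency results [1, Theorems 3.2 and 3.3] apply to this feature vector.

# Appendix

## A Discussion and Conclusion

The constant $3/5$ has a structural explanation. Auxiliary spins of degree at most two can be eliminated, so three couplings support at most two useful fields. The honeycomb lattice meets this ratio and uses almost all of its parameters. For a fixed graph, planarity therefore costs nothing at leading order. Adapting the graph to the target also gains nothing for exact real targets, while it saves one sixth of the couplings for Boolean targets.

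## B Related Work

**Pairwise Reductions and Lattices.** The closest results are [1, 2, 5]. Gate penalties come from [3]. Crossing gadgets and lattice embeddings are standard [5, 6]. Our crossing is a variant of Lichtenstein's [12], and crossbars of ferromagnetic chains appear in [13]. We use these tools for the control circuits, which contribute only lower-order terms.

**Storing Data in an Ordering.** Castillo and Ferroni [7] use the permutohedron inequality (C.2) to construct 0/1-polytopes with many facets. We use it to make ground states follow a chosen permutation. Lemma C.1 is a write-once memory code in the sense of [8], read through a syndrome as in [9].

**Lower Bounds.** The dimension argument for $\varepsilon=0$ follows [2]. For $\varepsilon>0$, we combine counting in the style of Shannon and Lupanov [10, 4] with the idea of Chow parameters [11].

### B.1 Limitation

The results are asymptotic, and the constructions are not practical for small $p$. We do not optimize coupling strengths. For $\varepsilon>0$, the selector may depend on the target. The lower bounds concern ground-state representations, as constructed in [1, 2, 5], and do not cover selectors that ignore the energy. Our graphs have more vertices than the dense graphs of [2]. By the bound on $|V|+|E|$, this is unavoidable for a fixed graph with the fewest couplings.

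## C Supplementary Theoretical Backgrounds

From now on we write spins as bits in $\{0,1\}$. This affine substitution preserves the set of Hamiltonians on a graph.

### C.1 Penalties and Circuits

A *penalty* is a Hamiltonian with nonnegative integer values. We repeatedly use the following rule.

**Stacking rule.** Let $\Pi$ be a penalty, and let $P$ be an integer-valued Hamiltonian that is nonnegative on the zeros of $\Pi$. For a large integer $\Lambda$, the sum $\Lambda\Pi+P$ is a penalty whose zeros are the common zeros of $\Pi$ and $P$.

The penalties $xy-2z(x+y)+3z$ and $(z+x-1)^2$ enforce $z=xy$ and $z=1-x$. To *tie* two spins is to add $(z-x)^2$. A Boolean circuit therefore has a penalty with $O(1)$ edges per gate and exactly one zero for each input. An integer that the circuit computes in binary is a linear function of the spins.

### C.2 A Write-Once Code

Fix a positive integer $\mu\le2^p$, and put

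$$T=p^4\mu,\qquad M=(p+1)T.$$

Give each $j\in[M]$ a *class* in $[p]$ and a *residue* in $\mathbb Z_\mu$, using each pair exactly $p^3(p+1)$ times. For $t\in\{0,1\}^M$, let $\sigma_c(t)\in\mathbb Z_\mu$ be the sum of the residues of the indices $j$ in class $c$ with $t_j=1$. Define

$$\operatorname{word}(t)=(\sigma_c(t)-\sigma_p(t))_{c<p}\in\mathbb Z_\mu^{p-1}.$$

For a permutation $\pi$ of $[M]$, put $t^{\pi,\tau}_j=\mathbf 1\{\pi(j)\le\tau\}$.

**Lemma C.1.** For all $\omega_1,\dots,\omega_T\in\mathbb Z_\mu^{p-1}$, some permutation $\pi$ satisfies $\operatorname{word}(t^{\pi,rp})=\omega_r$ for every $r\in[T]$.

*Proof.* Put $\omega_{r,p}=0$, and draw independent uniform $s_1,\dots,s_T\in\mathbb Z_\mu$. Set $z_{r,c}=\omega_{r,c}+s_r$ and $z_{0,c}=0$. In round $r$, select from each class $c$ an unused index with residue $z_{r,c}-z_{r-1,c}$.

For fixed $c$, these differences are independent and uniform. The demand for any class and residue is thus binomial with mean $p^4$. By the Chernoff bound, it exceeds the supply $p^4(1+1/p)$ with probability at most $\exp(-p^2/3)$. There are at most $p2^p$ pairs, so some outcome makes every selection possible.

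Let $\pi$ rank the indices in order of selection, with unused indices last. After round $r$ the class sums are $z_{r,c}$, so the word is $\omega_r$. ∎

### C.3 From Memories to Simulations

Let $\nu=\lfloor(p-1)\log\mu/b\rfloor$. Identify words with integers in $[0,\mu^{p-1})$. The lowest $\nu$ base-$q$ digits of a word can then be prescribed freely.

Fix a number $S$ of *addresses*. A *slot* is a triple $(a,r,i)\in[S]\times[T]\times[p-1+\nu]$. Suppose that there are at least $2^p$ slots. Reading $A$ as an integer and dividing with remainder assigns distinct slots to the inputs. If $A$ has slot $(a,r,i)$, define

$$a(A)=a,\qquad \tau(A)=(r-1)p+\min(i,p).$$

Call $A$ *analog* if $i<p$ and *digital* otherwise. For analog $A$, let $D(A,t)=0$. For digital $A$, let $D(A,t)$ be the $(i-p+1)$-th lowest digit of $\operatorname{word}(t)$. Also put

$$U(A,t)=(|t|-\tau(A))^2-\binom{|t|+1}{2}.$$

Circuits of size $p^{O(1)}$ compute $a,\tau,D,U$ from $A$, $|t|$ and the sums $\sigma_c(t)$. This bound is uniform in $q$, because $q$ has $O(p^2)$ bits whenever $\nu\ge1$.

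If $\log\mu=(1-o(1))p$, then $\nu\ge(p-1)\log\mu/b-1$ shows that there are at least $(1-o(1))SM(1+p/b)$ slots. Also $2^p/(p+1)\le R\le2^p$. Hence, whenever $2\le S\le2^{o(p)}$, we can choose $\mu$ so that there are enough slots and

$$SM=(1+o(1))R,\qquad M\le2^p.\tag{C.1}$$

**Definition C.1 (Memory).** A graph is an *$(S,\mu)$-memory* if it satisfies two conditions.

1. It carries a penalty whose zeros are configurations $X(A,t)$, exactly one for each $A$ and each $t\in\{0,1\}^M$. The covariates of $X(A,t)$ equal $A$.
2. Each of the functions $D(A,t)$, $U(A,t)$ and $\mathbf 1\{a(A)=a\}\,t_j$, for $a\in[S]$ and $j\in[M]$, has the form $H(X(A,t))$ for some Hamiltonian $H$ on the graph.

**Proposition C.2.** An $(S,\mu)$-memory simulates every $f\in\mathcal F_q$. For $q=\infty$, the selector is independent of $f$.

*Proof.* For finite $q$, write $f=c_0+c_1g$. By Lemma C.1, choose for each address $a$ a permutation $\pi_a$ such that

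$$D(A,t^{\pi_a,\tau(A)})=g(A)\quad\text{for every digital $A$ with address $a$.}$$

For $q=\infty$ there are no digital inputs. In that case take $c_0=c_1=0$ and let every $\pi_a$ be the identity.

An analog input shares its pair $(a,\tau)$ with no other input. Put $v_{a,\tau}=f(A)$ if an analog input $A$ has this pair. Put $v_{a,0}=0$, and put $v_{a,\tau}=c_0$ in all remaining cases. By condition 2, some Hamiltonian takes at $X(A,t)$ the value

$$\sum_j\big(v_{a,\pi_a(j)}-v_{a,\pi_a(j)-1}\big)t_j+c_1D(A,t)+\Lambda\Big[\sum_j\pi_a(j)t_j+U(A,t)\Big],$$

where $a=a(A)$. We have

$$\sum_j\pi_a(j)t_j\ge\binom{|t|+1}{2},\tag{C.2}$$

with equality exactly when $t=t^{\pi_a,|t|}$. So the bracket vanishes at $t=t^{\pi_a,\tau(A)}$ and is at least one for every other $t$.

At $t=t^{\pi_a,\tau(A)}$ the first sum telescopes, and the energy is $v_{a,\tau(A)}+c_1D(A,t)=f(A)$. A large $\Lambda$ raises all other $X(A,t)$ above $\Delta$. Adding a large multiple of the penalty does the same for all remaining configurations. ∎

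## D Proofs in Section 2

### D.1 Upper Bounds in Theorem 2.1

**Step 1: The Graph.** Take $K=\lceil2^{\sqrt p}\rceil$ *banks* of $M$ chains each. For $\gamma\in[K]$ and $j\in[M]$, chain $(\gamma,j)$ is a path. It consists of a left terminal, $K-1$ interior spins indexed in order by $[K]\setminus\{\gamma\}$, and a right terminal.

For each $\gamma<\gamma'$, fix a permutation $\rho=\rho_{\gamma\gamma'}$ of $[M]$. For each $j$, join spin $\gamma'$ of chain $(\gamma,j)$ to spin $\gamma$ of chain $(\gamma',\rho(j))$. Call these edges *rungs*.

An address consists of a pair $\gamma<\gamma'$ and one of five *modes*:

$$(11,11),\quad(10,11),\quad(01,11),\quad(11,10),\quad(11,01).$$

Thus $S=5\binom K2$. Choose $\mu$ as in (C.1).

Add a circuit with inputs $A$ and $t,t'\in\{0,1\}^M$ that sets the terminals according to the address $a=a(A)$:

- Chain $(\gamma,j)$ receives the first pattern of the mode if $t_j=1$.
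- Chain $(\gamma',j)$ receives the second pattern if $t'_j=1$.
- Every other chain receives $00$.

The *intended state* of a chain with pattern $11$ is all ones. For pattern $10$ or $01$, its ones form the shortest prefix or suffix, respectively, that contains its rung end toward the other addressed bank. Let $\ell_a\le2K-2$ be the number of interior ones in the intended states of two joined chains at address $a$.

The circuit also computes $D$, $U$ and $(2K-\ell_a)(|t|+|t'|)$. It has $KMp^{O(1)}$ gates.

**Step 2: The Penalty.** Start with the circuit penalty. For each chain, add the number of its disagreeing edges minus the squared difference of its terminals. This uses one extra edge per chain. It is a penalty that vanishes exactly when the chain is monotone.

Next stack the Hamiltonian

$$P=2\,\#\{\text{interior ones}\}-4K\sum_{\text{rungs }uv}s_us_v+(2K-\ell_a)(|t|+|t'|).$$

On the zeros of the earlier penalties, chains with pattern $00$ vanish. Thus $P$ splits into one term for each joined pair $(\gamma,j)$, $(\gamma',\rho(j))$ in the addressed banks. There are two cases.

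- If both ends of the rung equal one, then $t_j=t'_{\rho(j)}=1$. The term is at least $2\ell_a-4K+2(2K-\ell_a)=0$, with equality exactly in the intended states.
- Otherwise the term is at least $(2K-\ell_a)(t_j+t'_{\rho(j)})$. It vanishes exactly when $t_j=t'_{\rho(j)}=0$.

Hence the final penalty has exactly one zero $X(A,t)$ for each $(A,t)$. There $t'_{\rho(j)}=t_j$, and every nonzero chain is in its intended state.

**Step 3: Addressing the Parameters.** Let $uv$ be the rung with indices $\gamma<\gamma'$ and $j$. Write $u^\pm$ and $v^\pm$ for the neighbours of $u$ and $v$ along their chains. On $X(A,t)$, the product $s_us_v$ indicates that $(\gamma,\gamma')$ is addressed and $t_j=1$. The four Hamiltonians

$$s_u(1-s_{u^+}),\quad s_u(1-s_{u^-}),\quad s_v(1-s_{v^+}),\quad s_v(1-s_{v^-})$$

indicate the same event together with the second, third, fourth and fifth mode, respectively. Indeed, a chain changes value only at the end of its intended prefix or suffix. Subtracting all four from $s_us_v$ isolates the first mode.

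The graph is therefore an $(S,\mu)$-memory. Since $K$ is superpolynomial in $p$,

$$|E|=K^2M+\binom K2M+KMp^{O(1)}=(3+o(1))\binom K2M.\tag{D.1}$$

By (C.1), this is $(3/5+o(1))R$. Proposition C.2 proves the bound on $E_{\rm fix}$.

**Step 4: Storing Data in the Wiring.** Give each address of mode $(11,11)$ another $\nu$ digital slots in each round $r$. For these slots, set $\tau=rp$ and read $D$ from $\operatorname{word}(t')$. There are now

$$\binom K2T\big(5(p-1)+6\nu\big)$$

slots, again assigned by division with remainder. As in (C.1), we obtain enough slots with

$$\binom K2M=(1+o(1))\frac{2^p}{5+6p/b}.$$

Given $f\in\mathcal F_q$, choose the permutations $\pi_a$ for the original slots as in Proposition C.2. They do not depend on the rungs. For each address $a$ of mode $(11,11)$, use Lemma C.1 to choose a second permutation $\pi'_a$ that spells the digits of the new slots. Wire its pair of banks by $\rho=(\pi'_a)^{-1}\circ\pi_a$.

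At this address, $t=t^{\pi_a,\tau}$ forces $t'=t^{\pi'_a,\tau}$. Thus $D(A,t^{\pi_a,\tau(A)})=g(A)$ for the new digital inputs as well. Steps 2 and 3 hold for every wiring, so the rest of the proof of Proposition C.2 applies unchanged. Equation (D.1) now gives the bound on $E_{\rm free}$. ∎

### D.2 Lower Bounds in Theorem 2.1

**Step 1: Counting the Functions of One Graph.** Put $d=|V|+|E|+1$. Write $H=\langle\theta,\Phi\rangle$, where $\Phi(X)\in\{0,1\}^d$ lists the constant, the spins and the edge products. For each $\theta$, choose a minimizing selector $\alpha_\theta$ and set

$$\Sigma(\theta)=\sum_A\Phi(A,\alpha_\theta(A))\in\{0,\dots,n\}^d.$$

Suppose $\Sigma(\theta)=\Sigma(\theta')$. Under $\theta$, the energies selected by $\alpha_{\theta'}$ have the same sum as the minimal energies. Thus $\alpha_{\theta'}$ is also minimizing for $\theta$ at every $A$. For a fixed selector, the energy is linear in $\theta$. Consequently, all ground-state functions of $G$ lie in at most $(n+1)^d$ subspaces of $\mathbb R^n$, each of dimension at most $d$.

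For $\varepsilon>0$, call $f$ a *test function* if its values lie in $\{-1+2i/(q-1):0\le i<q\}$. There are $2^{nb}$ test functions. The spacing of their values exceeds $2\varepsilon$. So an $\varepsilon$-approximation determines $f$ through its open cell in the arrangement of the $n(q-1)$ coordinate hyperplanes at the midpoints.

If $d\le n$, each subspace meets at most $\sum_{i\le d}\binom{n(q-1)}i\le(3nq/d)^d$ cells. Moreover, $d\log(n/d)\le2d\log p+n/p^2$. Hence $G$ $\varepsilon$-represents at most

$$2^{\,d(b+p+O(\log p))+o(n)}\tag{D.2}$$

test functions. For $d>n$ this bound is trivial.

It follows that an $\varepsilon$-universal graph has $d\ge(1-o(1))R$. For $\varepsilon=0$ we get $d\ge n$, because finitely many proper subspaces cannot cover $[-1,1]^n$.

**Step 2: Removing Spins of Low Degree.** Minimizing out an auxiliary spin of degree at most two leaves a function of at most two bits, which is quadratic. So we may delete the spin, joining its neighbours if there are two. We may also delete components without covariates, since they contribute constants.

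These operations lose no ground-state function and do not increase the number of edges. They end in a *reduced* graph, in which every auxiliary vertex has degree at least three. If it has $e$ edges and $N$ auxiliary vertices, then

$$N\le\tfrac23e,\qquad d\le\tfrac53e+p+1.$$

Step 1 now gives $E_{\rm fix}\ge(3/5-o(1))R$. There are finitely many reduced graphs with at most $e$ edges. The subspace argument therefore also gives $E_{\rm free}(p,0)\ge(3/5-o(1))n$.

**Step 3: Counting Graphs.** Let $\varepsilon>0$. We may assume $E_{\rm free}\le n$. A reduced graph has a spanning forest with $N$ edges, rooted at the covariates. Up to relabelling auxiliary vertices, there are at most $4^{N+p}$ such forests. Since $e-N\ge e/3$, the number of reduced graphs with given $N$ and $e\le n$ is at most

$$4^{N+p}\binom{(N+p)^2}{e-N}\le2^{(e-N)p+O((e+p)\log p)}.$$

Multiply this by (D.2), with $d=e+N+p+1$. The exponent is at most

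$$(e-N)p+(e+N)(b+p)+O(e\log p)+o(nb)\le e\big(2p+\tfrac53b+O(\log p)\big)+o(nb).$$

There are at most $(n+1)^2$ pairs $(e,N)$. Covering all $2^{nb}$ test functions thus requires

$$E_{\rm free}\ge(1-o(1))\frac{nb}{2p+5b/3}.$$

This proves Theorem 2.1. ∎

## E Proofs in Section 3

### E.1 Storage in a Ferromagnetic Block

A *block* is a patch of side $k$. Its *terminals* are the $4k$ outside cells adjacent to it.

A *wedge* is a convex angle with apex in $\mathbb Z^2$, of the following kind. For the square lattice, it is a quadrant. For the honeycomb lattice, it is bounded by two of the directions $(1,0),(0,-1),(-1,1)$, or by two of their negatives. Each wedge is the intersection of two grid half-planes. It meets every line in a grid direction in a half-line or not at all.

The configuration $\mathbf 1_W$ equals one on the cells in $W$ and zero elsewhere. Define

$$P=(2k^2+1)\,\#\{\text{disagreeing edges with an end in the block}\}-\#\{\text{ones in the block}\}.$$

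**Lemma E.1.** If the terminals agree with $\mathbf 1_W$, then $\mathbf 1_W$ is the unique minimizer of $P$ on the block.

*Proof.* The block has at most $2k^2$ cells. So a minimizer first minimizes the number of disagreements and then maximizes the number of ones.

Consider a strip between consecutive parallel grid lines that crosses the block. Its cells in the block form a path between two terminals. Each counted edge lies on exactly one such path for the square lattice, and on exactly two for the honeycomb lattice. A path has the fewest disagreements exactly when it is monotone, and $\mathbf 1_W$ is monotone on every path. Hence every minimizer is monotone on every path.

A cell outside $W$ lies outside one of the two defining half-planes. Take the strip through this cell parallel to the boundary of that half-plane. Both its terminals are zero, so the cell is zero. Every minimizer is therefore at most $\mathbf 1_W$, and maximizing the number of ones gives equality. ∎

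Let $\mathcal Q$ be the space of Hamiltonians

$$Q(s)=\sum_vh_vs_v+\sum_{uv}J_{uv}(s_u-s_v)^2$$

on the cells and internal edges of the block. It has dimension $\lambda k^2-2k$.

**Lemma E.2.** The functionals $Q\mapsto Q(\mathbf 1_W)$, over all wedges $W$, span the dual of $\mathcal Q$.

*Proof.* Suppose that $Q(\mathbf 1_W)=0$ for every $W$. We show that $Q=0$. Extend $h$ and $J$ by zero, and identify edges with sides of cells. Write $h(\cdot)$ for the sum over a region and $J(\cdot)$ for the sum along rays or lines. The assumption reads

$$h(W)+J(\partial W)=0.\tag{E.1}$$

On the block, the whole plane and each grid half-plane agree with some wedge. So they also satisfy (E.1). The plane has $h$-sum zero. Adding the equations for the two sides of a grid line shows that the line has $J$-sum zero. Then every grid half-plane has $h$-sum zero.

Let $W=Z_1\cap Z_2$ with half-planes $Z_1,Z_2$, and let $W'$ be the opposite wedge. Since $\mathbf 1_{W'}=1-\mathbf 1_{Z_1}-\mathbf 1_{Z_2}+\mathbf 1_W$, we have $h(W')=h(W)$. The two boundaries together form two lines, so $J(\partial W')=-J(\partial W)$. Applying (E.1) to both wedges gives

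$$h(W)=0,\qquad J(\partial W)=0.$$

The intersection of two nonparallel grid half-planes is a wedge, or a half-plane minus a wedge. It therefore has $h$-sum zero. Each cell is the complement of a union of three or four half-planes. No three of them overlap, and parallel ones are disjoint. Inclusion–exclusion gives $h=0$.

Every grid ray from a point of $\mathbb Z^2$ belongs to a triple of rays, any two of which bound a wedge or form a line. The three pairwise $J$-sums vanish, so each ray has $J$-sum zero. A side of a cell is the difference of two rays. Hence $J=0$. ∎

### E.2 Circuits in the Square Lattice

**Lemma E.3.** There is a constant $\kappa$ with the following property. Any circuit with at most $m$ variables, counting inputs and gates, has a penalty on a square-lattice patch of side $\kappa m$ with exactly one zero for each input. In that zero, variable $i$ appears on each side of the patch at a *port* whose position depends only on $i$.

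*Proof.* Add the squared residuals of the six equations

$$\begin{gathered}
u_0=u_1+u_2,\qquad u_0=1-u_3-u_4,\\
o_1=u_1+u_2,\quad o_2=u_2+u_3,\quad o_3=1-u_3-u_4,\quad o_4=1-u_4-u_1.
\end{gathered}$$

In a zero, exactly one of $u_1,\dots,u_4$ equals one, and $o_1=o_3$ and $o_2=o_4$. Each value of $(o_1,o_2)$ occurs exactly once.

The interaction graph is a wheel with hub $u_0$ and a triangle on each rim edge. Add a spare edge $o_1o_2$. The result is planar, with $o_1,\dots,o_4$ in cyclic order on the outer face.

Thicken a drawing of this graph and superimpose a sufficiently fine $\kappa\times\kappa$ grid, with $\kappa$ odd. The vertices become disjoint connected sets of sites, adjacent whenever the vertices are, and the set of $o_i$ reaches the middle of side $i$. Tie each set together and pin unused sites to zero. The stacking rule transfers the penalty to this grid.

Form an $m\times m$ array of these gadgets and tie facing ports. Each row and each column then carries one bit. Tie row $i$ to column $i$ through the spare edge of the diagonal gadget. Every two of the $m$ bits now meet across a spare edge, so we can stack the circuit penalty. ∎

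Call such a patch a *processor*. In the honeycomb lattice, tying the two triangles of each site reproduces the square lattice. We do this at every site outside the blocks.

### E.3 Proof of Theorem 3.1

We construct an $(S,\mu)$-memory. Let $m=p^C$ for a large absolute integer $C$, specified in Step 3. Put $w=\kappa m$ and $k=p^2w^2$. Processors have side $w$.

**Step 1: A Tile.** Divide the top side of a block into segments of $pw$ columns. Above the first $w$ columns of each segment, leave $w$ rows free and then place a vertical tower of $pw$ processors.

Number the other terminals of the segment $c=1,\dots,(p-1)w$ from left to right. From terminal $c$, run a path of tied sites up to the height of the output port of the $c$-th processor from the bottom, and then left to that port. These paths are nested and disjoint. Tie the $w$ terminals below the tower, along their row, to terminal $1$.

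Do the same on the other three sides. Surround the result with a square ring of processors touching the ends of the towers. This *tile* has side

$$k+2(w+pw^2+w)=(1+O(1/p))k.$$

Its processors are aligned to a grid of spacing $w$ and form a connected set. The terminals can be set arbitrarily, except that $4k/p$ neighbouring pairs are tied.

**Step 2: The Addresses.** On the block and its terminals, each wedge agrees with one whose two bounding lines have constant terms in $[-3k,3k]$. Consider only these wedges, and call one *good* if its indicator agrees on each tied pair of terminals.

Each tied pair is separated by $O(1)$ grid lines. A wedge that is not good has one of these $O(k/p)$ lines as a bounding line, so there are $O(k^2/p)$ such wedges. By Lemma E.2, we can choose good wedges $W_1,\dots,W_S$ with linearly independent functionals, where

$$S=(\lambda-O(1/p))k^2.$$

For each $a\in[S]$, pick $Q_a\in\mathcal Q$ with $Q_a(\mathbf 1_{W_{a'}})=\mathbf 1\{a=a'\}$. Choose $\mu$ as in (C.1).

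**Step 3: The Control Circuit.** Place $M$ tiles row by row in an array with $\lceil\sqrt M\rceil$ rows and columns. Their rings touch, so all processors form a connected set. Attach one larger processor, the *controller*, on the left. Its left ports carry $A$.

Adjacent processors communicate by tying facing ports. Broadcasts use fixed ranges of indices. Other messages use one of four further ranges, assigned by a proper edge colouring of the processor grid. We implement the following acyclic circuit.

1. The controller computes $a=a(A)$ and broadcasts the bounding half-planes of $W_a$.
2. Tile $j$ has a free input bit $t_j$, shared by its processors. Its towers set the terminals to $t_j\mathbf 1_{W_a}$. This is possible because $W_a$ is good.
3. Partial sums of $|t|,\sigma_1(t),\dots,\sigma_p(t)$ travel along a spanning tree to the controller, with each tile contributing once.
4. The controller computes $D$, $U$ and $|t|\,P(\mathbf 1_{W_a})$.

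As long as $k,M\le2^p$, all messages have $O(p^2)$ bits. An ordinary processor only adds and compares such numbers. Its circuit size is thus bounded by a fixed polynomial in $p$, which determines $C$. The resulting $k$ is below $2^p$ for large $p$. The controller uses a table with $S=p^{O(1)}$ entries, so its side is $p^{O(1)}$.

**Step 4: The Memory.** Take the penalty of this circuit, and pin all unused sites to zero. Let $P_j$ be the copy of $P$ on block $j$, and stack

$$\sum_{j=1}^MP_j-|t|\,P(\mathbf 1_{W_{a(A)}}).$$

Lemma E.1 also covers zero terminals, by taking a distant wedge, and the minimum of $P$ is then zero. So the displayed Hamiltonian is nonnegative whenever the circuit is correct. It vanishes exactly when every block $j$ is in state $t_j\mathbf 1_{W_{a(A)}}$.

We obtain exactly one zero $X(A,t)$ for each $(A,t)$. On it, the copy of $Q_a$ in block $j$ equals $\mathbf 1\{a(A)=a\}\,t_j$. The functions $D$ and $U$ are linear in the controller's spins. The graph is thus an $(S,\mu)$-memory. Proposition C.2 gives the simulations and the statement about the selector.

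**Step 5: The Size.** The construction fits in a patch of side

$$L=\lceil\sqrt M\rceil(1+O(1/p))k+p^{O(1)}.$$

Since $M$ is exponential in $p$,

$$\lambda L^2=(1+o(1))\lambda k^2M=(1+o(1))SM=(1+o(1))R.$$

The counts after Definition 3.1 give the stated values of $|V|$ and $|E|$. Theorem 2.1 shows that they are optimal. ∎
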